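# A Short Regret Analysis of Bayesian Optimization under Stochastic Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) often has to choose new queries before the answers to earlier ones arrive. Verma, Dai and Low (2022) gave UCB and Thompson sampling algorithms for this problem, and analyzed them using self-normalized concentration theorems for kernel regression. We give a short, self-contained proof of their confidence bound and both regret bounds, for the same algorithms and under the same assumptions. One completed square and the scalar Hoeffding inequality replace the self-normalized theorems. The UCB bound is recovered with its exact constants. For Thompson sampling, a direct comparison with the largest posterior mean replaces the analysis of saturated points, and one term of the original bound disappears.

## 1. Introduction

Bayesian optimization (BO) searches for the maximum of a costly function, choosing each query from a Gaussian process (GP) model of the earlier answers. Verma et al. (2022) studied the case in which these answers arrive after random delays, which they called *BO under Stochastic Delayed Feedback* (BO-SDF). Their algorithms wait at most $m$ rounds for an answer and use zero in its place while it is missing. Their main theorem bounds the regret of an upper confidence bound (UCB) algorithm. It rests on a confidence bound, which also yields a guarantee for Thompson sampling (TS).

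The published proof separates the observation noise from the noise caused by delays, and controls each with a theorem of Chowdhury and Gopalan (2017). Those theorems rest on a double-mixture martingale argument. The TS guarantee takes six further lemmas. This raises the following question:

***How much of this machinery do the guarantees for BO-SDF need?***

We show that a scalar martingale bound is enough. The label that a query eventually receives is bounded, and its mean is a fixed multiple of the objective, so the two noises need not be separated. Moreover, censoring is useful inside the proof. If the newest label is first set to zero and then restored, the change in squared estimation error contains exactly the negative square that Hoeffding's inequality requires. Our contributions are:

- We prove the confidence bound from one deterministic recursion and one scalar supermartingale (Theorem 1). No vector concentration inequality, mixture or covering argument is used.
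- We deduce the UCB regret bound with its original constants (Theorem 2).
- We prove the TS bound directly and remove its $m\sqrt T$ term (Theorem 3).
- The same proofs cover batch BO and contextual GP bandits (Section 4).

Theorems 1–3 are numbered as in Verma et al. (2022). The individual tools are classical, and Section 5 gives their origins.

## 2. Problem Setting

Let $\mathcal Q$ be a finite set and $k\le 1$ a positive semidefinite kernel on it. The unknown function $f$ lies in the reproducing kernel Hilbert space (RKHS) of $k$, with $\|f\|_k\le\mathcal B_f$. In particular, $|f|\le\mathcal B_f$.

In round $t$, the learner chooses $x_t\in\mathcal Q$. The feedback $y_t=f(x_t)+\varepsilon_t$ satisfies $|y_t|\le\mathcal B_y$ and arrives after $d_t$ rounds. The constants $\mathcal B_f$ and $\mathcal B_y$ are positive.

Let $\mathcal F_t$ be generated by $(x_s,y_s,d_s)_{s\le t}$, including values that the learner has not seen. Given $\mathcal F_{t-1}$ and $x_t$, the noise $\varepsilon_t$ is $R$-sub-Gaussian, and hence centered. The delay $d_t$ is drawn from an unknown distribution $\mathcal D$, independently of $(\mathcal F_{t-1},x_t,y_t)$.

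For a maximizer $x^\star$ of $f$, the instantaneous and cumulative regrets are
$$r_t=f(x^\star)-f(x_t),\qquad \mathfrak R_T=\sum_{t=1}^T r_t .$$

## 3. BO under Stochastic Delayed Feedback

We recall the estimator and algorithms of Verma et al. (2022) and then state the guarantees.

### 3.1 Function Estimation from Censored Feedback

**Censored feedback.** Fix a window $m\in\mathbb N$ with $\rho_m=\mathbb P(d_t\le m)>0$. In round $t$, query $s<t$ carries the label $\tilde y_{s,t}=y_s\mathbf 1\{d_s\le\min(m,t-s)\}$. With regularizer $\lambda$, the posterior mean and covariance are
$$
\begin{aligned}
\mu_{t-1}(x)&=\mathbf k_{t-1}(x)^\top(\mathbf K_{t-1}+\lambda I)^{-1}(\tilde y_{s,t})_{s<t},\\
\sigma^2_{t-1}(x,x')&=k(x,x')-\mathbf k_{t-1}(x)^\top(\mathbf K_{t-1}+\lambda I)^{-1}\mathbf k_{t-1}(x').
\end{aligned}\tag{1}
$$
Here $\mathbf k_t(x)=(k(x,x_s))_{s\le t}$, the matrix $\mathbf K_t$ is the Gram matrix of $x_1,\dots,x_t$, and $\sigma_t^2(x)=\sigma_t^2(x,x)$. The maximum information gain $\gamma_t$ is the largest value of $\frac12\log\det(I+\mathbf K_t/\lambda)$ over all sequences of $t$ queries.

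**Final labels.** After $m$ rounds, the label of query $t$ stays at $\bar y_t=y_t\mathbf 1\{d_t\le m\}$. Writing $g=\rho_m f$, we have
$$|\bar y_t|\le\mathcal B_y,\qquad \mathbb E[\bar y_t\mid\mathcal F_{t-1},x_t]=g(x_t).\tag{2}$$
The distributional assumptions on noise and delays enter our proofs only through (2). The original proof treats both $\varepsilon_t$ and $y_t(\mathbf 1\{d_t\le m\}-\rho_m)$ as conditionally centered, which already implies (2).

### 3.2 The UCB- and TS-based Algorithms

For $\delta\in(0,1)$, set
$$
\beta_t=\mathcal B_f+(R+\mathcal B_y)\sqrt{2(\gamma_{t-1}+1+\log(2/\delta))},\qquad
\nu_t=\beta_t+\mathcal B_y\sum_{s=t-m}^{t-1}\sigma_{t-1}(x_s).\tag{3}
$$
Throughout, summands belonging to rounds $s\le 0$ are zero.

**GP-UCB-SDF.** The query $x_t$ maximizes $\mu_{t-1}(x)+\nu_t\sigma_{t-1}(x)$.

**GP-TS-SDF.** The query $x_t$ maximizes a fresh sample $f_t\sim\mathcal{GP}(\mu_{t-1},\nu_t^2\sigma_{t-1}^2)$.

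### 3.3 Regret Analysis

All three theorems assume $\lambda\ge1$. Their complete proofs are in Appendix A.

**Theorem 1 (Confidence Ellipsoid).** *With probability at least $1-\delta/2$, for all $t\ge1$ and $x\in\mathcal Q$,*
$$|\mu_{t-1}(x)-\rho_m f(x)|\le\nu_t\sigma_{t-1}(x).$$

Both regret bounds are expressed through
$$C_1=\sqrt{2/\log(1+\lambda^{-1})},\qquad N_T=\beta_T\sqrt T+m\mathcal B_yC_1\sqrt{\gamma_T}.$$

**Theorem 2 (GP-UCB-SDF).** *With probability at least $1-\delta$, for all $T\ge1$,*
$$\mathfrak R_T\le\frac{2N_TC_1\sqrt{\gamma_T}}{\rho_m}=\frac2{\rho_m}\Big(C_1\beta_T\sqrt{T\gamma_T}+m\mathcal B_yC_1^2\gamma_T\Big).$$

**Theorem 3 (GP-TS-SDF).** *Fix $T\ge1$ and let $c=1+8\sqrt{2\log(8|\mathcal Q|T)}$. With probability at least $1-\delta$,*
$$\mathfrak R_T\le\frac{N_T}{\rho_m}\Big(cC_1\sqrt{\gamma_T}+1+(c+2)\sqrt{\tfrac12\log(2/\delta)}\Big).$$

Suppressing constants and logarithms as Verma et al. do, both bounds are $\tilde O\big(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T)\big)$. Theorem 3 therefore implies their TS bound,
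$$\tilde O\Big(\rho_m^{-1}\big(\sqrt{T\gamma_T}(\sqrt{\gamma_T}+1)+m(\gamma_T+\sqrt T)\big)\Big),$$
and shows that its $m\sqrt T$ term is unnecessary.

**Discussion on the simplification.** The two proofs compare as follows.

| Step | Verma et al. (2022) | This paper |
|---|---|---|
| Estimation error | Two noise processes and a union bound | One recursion, started at the regularization bias |
| Concentration | Two imported kernel concentration theorems | Scalar Hoeffding inequality |
| Sum of widths | Two sums, estimated separately | One norm bound, shared by both algorithms |
| Thompson sampling | Saturated points and six lemmas | One inequality, evaluated at two points |

The original proof could be shortened by using the single Gaussian mixture of Abbasi-Yadkori et al. (2011). Written out, that route still separates bias from noise, builds a vector-indexed family of supermartingales, mixes them, and evaluates a multivariate Gaussian integral. None of these steps occurs here. The saving comes from bounded feedback, which the original theorems also assume.

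**Choice of parameters.** The original confidence bound is stated for $\lambda>1$, and its proof sets $\lambda=1+2/T$. Ours covers every $\lambda\ge1$. It also works for any deterministic nondecreasing sequence
$$\beta_t\ge\mathcal B_f+\mathcal B_y\sqrt{2(\gamma_{t-1}+\log(2/\delta))}.$$
This includes the choice with $\log(4/\delta)$ made in the original TS proof.

For $\lambda<1$, inequality (8) below gives the confidence bound with $\nu_t/\lambda$ in place of $\nu_t$. Appendix B shows that some such change is necessary.

## 4. Batch BO and Contextual Gaussian Process Bandits

**Batch BO.** With batch size $\mathcal B_x$, the delays are fixed and at most $m=\mathcal B_x-1$. Then $\bar y_t=y_t$, so (2) holds with $\rho_m=1$. Both algorithms therefore have regret $\tilde O(\gamma_T\sqrt T+\mathcal B_x\gamma_T)$.

**Contextual GP bandits.** Suppose that $f$, $k$ and $\gamma_t$ are defined on $\mathcal Z\times\mathcal Q$, and that a context $z_t\in\mathcal Z$ is revealed before round $t$. Include $z_t$ in $\mathcal F_{t-1}$ in the assumptions of Section 2, and take every maximum in round $t$ over $\{z_t\}\times\mathcal Q$.

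The proof of Theorem 1 never uses finiteness of the domain, and the regret proofs compare only queries available in the same round. All three theorems thus carry over, with no factor involving $|\mathcal Z|$.

## 5. Related Work

**Stochastic Delayed Feedback.** The closest work is Verma et al. (2022), and we know of no other published proof of their theorems. Their analysis extends that of Vernade et al. (2020) for linear bandits. From these papers we retain the comparison between current and final labels, the optimism step for UCB, and the use of decreasing variances to sum the widths.

Vakili et al. (2023) obtain better rates under sub-exponential delays with a different, elimination-based algorithm. Takeno and Iwazaki (2026) bound the expected regret of uncensored TS under deterministic delays, with an additive delay cost. Neither result concerns the algorithms analyzed here.

**Confidence Ellipsoids.** The usual tool is the method of mixtures (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017; Whitehouse et al., 2023). Tracking the squared estimation error round by round goes back to Dani et al. (2008). Predicting with the newest label set to zero is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and our recursion (6) is a form of the one-step inequality behind its regret bound.

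Deriving confidence sets from online regression is also an established idea (Abbasi-Yadkori et al., 2012; Clerico et al., 2025). In particular, Jun and Kim (2024) combine a ridge regression identity with a scalar exponential supermartingale. Chen et al. (2026) relate self-normalized bounds to the Vovk–Azoury–Warmuth forecaster. Our observation is that this one step, applied to the final labels, already fits inside the radius prescribed by (3).

**Thompson Sampling.** Saturated points come from Agrawal and Goyal (2013). Abeille and Lazaric (2017), Russo (2019) and Janz et al. (2024) instead turn a constant probability of optimism directly into a regret bound. Our use of Markov's inequality is adapted from Russo's argument. Comparing with the largest posterior mean lets us omit the second, independent sample used there.

## 6. Conclusion

The guarantees for BO-SDF follow from a recursion for the squared error, a scalar martingale bound and elementary inequalities. This analysis preserves the constants for UCB and gives TS the same rate, up to logarithms. It leaves the factor $1/\rho_m$ unchanged. A natural next question is whether a variance-sensitive form of the recursion can reduce that factor.

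---

# Appendix

## A. Proofs of Theoretical Results

**Notation.** We write $u^\top v$ for the RKHS inner product and set
$$\varphi(x)=k(x,\cdot),\qquad\varphi_t=\varphi(x_t),\qquad V_t=\lambda I+\sum_{s\le t}\varphi_s\varphi_s^\top,\qquad\omega_t=\sigma_{t-1}(x_t)\in[0,1].$$
The identity $\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1}=(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top$, where $\Phi$ has rows $\varphi_s^\top$, puts (1) in its usual feature form:
$$\mu_{t-1}(x)=\varphi(x)^\top V_{t-1}^{-1}\sum_{s<t}\tilde y_{s,t}\varphi_s,\qquad\sigma_{t-1}^2(x)=\lambda\,\varphi(x)^\top V_{t-1}^{-1}\varphi(x).\tag{4}$$
The Schur complement of $\mathbf K_{t-1}+\lambda I$ in $\mathbf K_t+\lambda I$ is $\lambda+\omega_t^2$. Hence, as in Srinivas et al. (2010),
$$\sum_{s\le t}\log(1+\omega_s^2/\lambda)=\log\det(I+\mathbf K_t/\lambda)\le2\gamma_t.\tag{5}$$
These formulas also show that $\sigma_t(x)$ is nonincreasing in $t$ and that $\gamma_t$ is nondecreasing.

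Our only martingale tool is the following textbook form of Hoeffding's inequality.

**Lemma 1.** *Let $(X_t)$ be real random variables adapted to $(\mathcal H_t)$, with $\mathbb E[X_t\mid\mathcal H_{t-1}]\le0$. Suppose that $X_t$ lies in an interval of length $\ell_t$ with $\mathcal H_{t-1}$-measurable endpoints. For each fixed $\eta>0$, with probability at least $1-\delta/2$, for all $t$,*
$$\sum_{s\le t}X_s\le\frac\eta8\sum_{s\le t}\ell_s^2+\frac{\log(2/\delta)}\eta .$$

*Proof.* A variable $X$ confined to an interval of length $\ell$ satisfies $\mathbb Ee^{\eta X}\le e^{\eta\mathbb EX+\eta^2\ell^2/8}$ (Hoeffding, 1963). Thus $\exp\sum_{s\le t}(\eta X_s-\eta^2\ell_s^2/8)$ is a nonnegative supermartingale starting at $1$. The probability that such a process ever reaches $2/\delta$ is at most $\delta/2$ (Ville, 1939). ∎

### A.1 Proof of Theorem 1

Define
$$e_t=\sum_{s\le t}\bar y_s\varphi_s-V_tg,\qquad W_t=e_t^\top V_t^{-1}e_t .$$
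Thus $W_t$ is the squared error, in the $V_t$-norm, of ridge regression on the final labels. Initially, $W_0=\lambda\|g\|_k^2\le\lambda\mathcal B_f^2$.

**One round.** Let $u=e_{t-1}-g(x_t)\varphi_t$, which is $e_t$ with the newest label set to zero. Put
$$v=V_t^{-1}u,\qquad b_t=\varphi_t^\top v,\qquad q_t=\varphi_t^\top V_t^{-1}\varphi_t .$$
Since $V_t=V_{t-1}+\varphi_t\varphi_t^\top$,
$$u^\top V_t^{-1}u=2u^\top v-v^\top V_tv=\big(2e_{t-1}^\top v-v^\top V_{t-1}v\big)-2g(x_t)b_t-b_t^2 .$$
By completing the square, the bracket is at most $W_{t-1}$. Restoring the label gives $e_t=u+\bar y_t\varphi_t$, so $W_t=u^\top V_t^{-1}u+2\bar y_tb_t+\bar y_t^2q_t$. Therefore
$$W_t\le W_{t-1}+2b_t\big(\bar y_t-g(x_t)\big)-b_t^2+\mathcal B_y^2q_t .\tag{6}$$

**Summing over rounds.** The number $b_t$ is measurable with respect to $\mathcal H_{t-1}=\sigma(\mathcal F_{t-1},x_t)$. By (2), Lemma 1 applies to $X_t=2b_t(\bar y_t-g(x_t))$ with $\ell_t=4\mathcal B_y|b_t|$. Take $\eta=1/(2\mathcal B_y^2)$. Then, with probability at least $1-\delta/2$,
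$$\sum_{s\le t}(X_s-b_s^2)\le2\mathcal B_y^2\log(2/\delta)\quad\text{for all }t.$$
With $a=\omega_t^2/\lambda$, we have $V_tV_{t-1}^{-1}\varphi_t=(1+a)\varphi_t$, so $q_t=a/(1+a)\le\log(1+a)$. By (5), $\sum_{s\le t}q_s\le2\gamma_t$. On the above event, summing (6) thus gives
$$W_t\le\lambda\mathcal B_f^2+2\mathcal B_y^2\big(\gamma_t+\log(2/\delta)\big)\quad\text{for all }t\ge0.\tag{7}$$

**Pending labels.** The difference $\tilde y_{s,t}-\bar y_s$ is either $0$ or $-y_s$, and it vanishes for $s<t-m$. By (4),
$$\mu_{t-1}(x)-g(x)=\varphi(x)^\top V_{t-1}^{-1}\Big(e_{t-1}+\sum_{s=t-m}^{t-1}(\tilde y_{s,t}-\bar y_s)\varphi_s\Big).$$
Applying Cauchy–Schwarz to each term, in the inner product defined by $V_{t-1}^{-1}$, yields
$$|\mu_{t-1}(x)-g(x)|\le\sigma_{t-1}(x)\Big(\sqrt{W_{t-1}/\lambda}+\frac{\mathcal B_y}\lambda\sum_{s=t-m}^{t-1}\sigma_{t-1}(x_s)\Big).\tag{8}$$
By (7) and $\lambda\ge1$, the factor in parentheses is at most $\nu_t$. ∎

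### A.2 Proof of Theorem 2

Regard $\omega=(\omega_t)_{t\le T}$ and $\nu=(\nu_t)_{t\le T}$ as vectors in $\mathbb R^T$. For any sequence of queries,
$$\|\omega\|_2\le C_1\sqrt{\gamma_T},\qquad\|\nu\|_2\le\beta_T\sqrt T+m\mathcal B_y\|\omega\|_2\le N_T.\tag{9}$$
The first bound follows from (5), because concavity gives $\omega_t^2\log(1+\lambda^{-1})\le\log(1+\omega_t^2/\lambda)$. The second is the triangle inequality applied to $\nu_t\le\beta_T+\mathcal B_y\sum_{j=1}^m\omega_{t-j}$, which holds because variances do not increase.

On the event of Theorem 1, the UCB rule gives
$$g(x^\star)\le\mu_{t-1}(x^\star)+\nu_t\sigma_{t-1}(x^\star)\le\mu_{t-1}(x_t)+\nu_t\omega_t\le g(x_t)+2\nu_t\omega_t .$$
Summing and using (9), we obtain $\rho_m\mathfrak R_T\le2\|\nu\|_2\|\omega\|_2\le2N_TC_1\sqrt{\gamma_T}$. ∎

### A.3 Proof of Theorem 3

Let $E_t\in\mathcal F_{t-1}$ be the event that $|\mu_{t-1}-g|\le\nu_t\sigma_{t-1}$ on $\mathcal Q$. Put $L=\sqrt{2\log(8|\mathcal Q|T)}$, so that $c=1+8L$.

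**One round.** Condition on $\mathcal F_{t-1}$, assume that $E_t$ holds, and write $\mathbb E_t$ for the conditional expectation. Let
$$\mu=\mu_{t-1},\qquad\bar\mu=\max_x\mu(x),\qquad D=\big(f_t(x_t)-\mu(x_t)\big)_+ .$$
Because $x_t$ maximizes $f_t$,
$$f_t(x)\le\mu(x_t)+D\quad\text{for every }x\in\mathcal Q.\tag{10}$$
We use (10) at two points.

- At a maximizer of $\mu$, taking expectations gives $\bar\mu\le\mathbb E_t\mu(x_t)+\mathbb E_tD$.
- At $x^\star$, we have $f_t(x^\star)\ge g(x^\star)$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. When this happens, $D\ge g(x^\star)-\bar\mu$. Since $D\ge0$, it follows that $g(x^\star)-\bar\mu\le7\,\mathbb E_tD$.

Adding these bounds and using $\mu(x_t)\le g(x_t)+\nu_t\omega_t$ gives
$$\rho_m\mathbb E_tr_t\le8\,\mathbb E_tD+\nu_t\mathbb E_t\omega_t .$$

Now write $f_t(x)=\mu(x)+\nu_t\sigma_{t-1}(x)Z_x$. Each $Z_x$ is standard normal, except that we set $Z_x=0$ when $\sigma_{t-1}(x)=0$. Since $\sigma_{t-1}\le1$,
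$$D\le L\nu_t\omega_t+\nu_t\sum_{x\in\mathcal Q}(Z_x-L)_+ .$$
Also, $\mathbb E_t(Z_x-L)_+\le\int_L^\infty ze^{-z^2/2}\,dz=1/(8|\mathcal Q|T)$. Hence, on $E_t$,
$$\mathbb E_t\big[\rho_mr_t-c\nu_t\omega_t-\nu_t/T\big]\le0.\tag{11}$$

**Summing over rounds.** By (11), Lemma 1 applies with $\mathcal H_t=\mathcal F_t$ to
$$X_t=\mathbf 1_{E_t}\big(\rho_mr_t-c\nu_t\omega_t-\nu_t/T\big).$$
We may take $\ell_t=(c+2)\nu_t$, since $0\le\rho_mr_t\le2\mathcal B_f\le2\nu_t$ and $0\le\omega_t\le1$. By (9), $\sum_{t\le T}\ell_t^2\le(c+2)^2N_T^2$. The deterministic choice $\eta=\sqrt{8\log(2/\delta)}/((c+2)N_T)$ therefore gives, with probability at least $1-\delta/2$,
$$\sum_{t\le T}X_t\le(c+2)N_T\sqrt{\tfrac12\log(2/\delta)} .$$
By Theorem 1, all the events $E_t$ hold with probability at least $1-\delta/2$. Finally, (9) and Cauchy–Schwarz give $\sum_{t\le T}\nu_t\omega_t\le N_TC_1\sqrt{\gamma_T}$ and $\sum_{t\le T}\nu_t/T\le N_T$. Thus, with probability at least $1-\delta$,
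$$\rho_m\mathfrak R_T\le cN_TC_1\sqrt{\gamma_T}+N_T+(c+2)N_T\sqrt{\tfrac12\log(2/\delta)} .\qquad∎$$

## B. Small Regularization

This example is not used in the proofs. It shows that Theorem 2 cannot hold for all $\lambda>0$ with the width (3) unchanged.

Take $\mathcal Q=\{1,2\}$, $k(x,x')=\mathbf 1\{x=x'\}$ and no delays. Set $m=\mathcal B_f=\mathcal B_y=R=1$, $\delta=1/4$ and $\lambda=1/T$. Query 1 returns a fair coin in $\{0,1\}$, and query 2 always returns $1/4$.

Here $\gamma_T\le\log(1+T^2)$. A query that has been tried has exploration bonus $O(\sqrt{\log T/T})$, while an untried query has bonus greater than $2$. For large $T$, each query is therefore tried once in the first two rounds.

With probability $1/2$, the first coin shows $0$, and query 1 is not chosen again up to round $T$. The regret is then $(T-1)/4$, whereas the expression in Theorem 2 is $O(\sqrt{T\log T})$.
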